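# How Short Can Consistent Confidence Intervals Be in Non-parametric Frontier Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

With $p$ inputs and $q$ outputs, the bootstrap intervals of Kneip, Simar and Wilson for an efficiency score have length of order $n^{-2/(d+2)}$, where $d=p+q-1$, however smooth the frontier is. We ask whether another method can be shorter in smooth models and remain consistent in general. The general model is a convex technology with a twice continuously differentiable, positively curved frontier, and a bounded continuous density that is positive at the frontier. No uniformity of coverage is required.

Let $2\le s\le4$. If a procedure has length $o_p(n^{-s/(s+d)})$ in all infinitely differentiable models, then in some model its coverage has lower limit zero on a set of frontier points of Hausdorff dimension at least $d(3/2-2/s)$. For $s=4$ this happens almost everywhere in the region under study. Conversely, we construct intervals that are consistent in every model outside a set that is null for the Hausdorff measure of that dimension. Their length is $O_p(n^{-s/(s+d)}\log^6n)$ when the frontier has $s$ derivatives and the density has $d+1$.

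The exponent $2/(d+2)$ is therefore optimal if consistency is required everywhere, or even just outside a set of dimension $d/2$. If it is required almost everywhere, the optimal exponent is $4/(d+4)$.

*Key words:* data envelopment analysis, confidence interval, lower bound, adaptation, Hausdorff dimension.

## 1 Introduction

Data envelopment analysis (DEA) estimates the efficiency of a firm from the convex, free-disposal hull of a sample of firms. For a twice differentiable frontier its error is of order $n^{-2/(d+2)}$, where $d=p+q-1$ is the dimension of the frontier (Korostelev et al., 1995; Kneip et al., 1998). Gijbels et al. (1999) found the limit law for $d=1$. Kneip, Simar and Wilson (2006), hereafter KSW, found it in general and proved that a sub-sampling bootstrap and a double-smooth bootstrap are consistent. Later methods are easier to compute or tune (Kneip et al., 2011; Simar and Wilson, 2011), but their intervals have the same order of length.

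A boundary with $s>2$ derivatives can be estimated at the faster rate $n^{-s/(s+d)}$ (Korostelev and Tsybakov, 1993; Hall et al., 1998). KSW mention in their Section 4.2 that a third derivative could be used to build a different estimator. An analyst does not know whether that derivative exists, however. One would like intervals that become shorter when it does and keep the KSW guarantee when it does not.

That guarantee concerns one model and one firm at a time: for each fixed pair, coverage converges to the nominal level. The standard obstructions to adaptive inference (Low, 1997; Genovese and Wasserman, 2008) assume coverage that is uniform over models, so they do not settle the question. Nor do they say at how many firms a shorter interval must fail.

This paper determines the trade-off exactly, in terms of exponents. Suppose that in each model, consistency may fail on a Lebesgue null set of frontier points of Hausdorff dimension at most $\Delta$. Under the assumptions of Section 2, the best length attainable in all smooth models has exponent

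$$r^*(\Delta)=\frac{4}{3d+4-2\max(\Delta,\,d/2)},\qquad 0\le\Delta\le d. \tag{1.1}$$

Three consequences stand out.

* No procedure with the KSW guarantee has length $o_p(n^{-2/(d+2)})$ in all smooth models. Any such improvement, however slight, produces an exceptional set of at least half the dimension of the frontier.
* Full use of a third derivative costs an exceptional set of dimension $5d/6$. Up to logarithms in the length, and given a sufficiently smooth density, it costs no more.
* Consistency at almost every point permits the rate that belongs to four derivatives, up to logarithms, and no faster rate.

The closest earlier work concerns regression and density estimation. Robins and van der Vaart (2006) showed that $L^2$ confidence balls adapt up to twice the minimal smoothness. Cai et al. (2014) obtained adaptive bands whose set of non-covered points has small Lebesgue measure. Our limit of four derivatives is a relative of that doubling phenomenon. Bull (2012), for bands, and Bull and Nickl (2013), for $L^2$ balls, proved that obstructions to adaptation can survive when uniformity over models is dropped.

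Those results concern global coverage criteria. We study the fixed set of points at which coverage fails infinitely often. To our knowledge, neither formula (1.1) nor the threshold $d/2$ has appeared before. We borrow three ideas: the second-moment method for mixtures (Ingster and Suslina, 2003), the accumulation of perturbations along a sparse sequence of sample sizes (as in Bull and Nickl, 2013), and the validation of a pilot estimator by a quadratic statistic on held-out data (Robins and van der Vaart, 2006).

Section 2 sets out the model. The lower bound is derived in Section 3, and Section 4 gives the matching procedure. Section 5 combines them to obtain (1.1), and Section 6 concludes. The longer proofs are in the appendix.

## 2 A Statistical Model for Interval Estimators

Let $\Psi\subset\mathbb R_+^{p+q}$ be the set of feasible pairs of inputs $x$ and outputs $y$, and let $\theta(x,y)=\inf\{\theta>0\mid(\theta x,y)\in\Psi\}$ be the input efficiency. On the open positive orthant we use the smooth coordinates

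$$\rho=x_1+\dots+x_p,\qquad u=(x_1/\rho,\dots,x_{p-1}/\rho,\;y)\in\mathbb R^d .$$

Thus $u$ records the input mix and the outputs. With $g(u)=\inf\{\rho\mid(u,\rho)\in\Psi\}$,

$$\theta(x,y)=g(u)/\rho. \tag{2.1}$$

Since $\rho$ is known, an interval for $\theta(x,y)$ is equivalent to an interval for $g(u)$. We identify $u$ with the frontier point $(u,g(u))$.

We study a small closed cube of values of $u$. After a translation and dilation it is $Q=[0,1]^d$. Put $Q_1=[-1,2]^d$ and $Q_2=[-2,3]^d$. The original cube is taken small enough that $Q_2$ lies in the range of $u$.

**Assumption 1.** *$\Psi$ is closed and convex, inputs and outputs are freely disposable, and non-zero output requires non-zero input.*

**Assumption 2.** *The function $g$ is finite, positive and twice continuously differentiable near $Q_2$. Over $Q_2$, the boundary of $\Psi$ in $(x,y)$-space has a positive definite second fundamental form and a normal vector with no zero coordinate.*

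**Assumption 3.** *The observations $(u_i,\rho_i)$ are iid, with a density $f$ that is continuous on its support $\mathcal D\subset\Psi$ and bounded for $u\in Q_2$. For some $a>0$, $f$ is positive on the layer*
$$\Lambda=\{(u,\rho)\mid u\in Q_2,\ g(u)\le\rho\le g(u)+a\}.$$

These are local versions of the KSW conditions. Positive curvature is used in their Lemma 1(b). We assume it explicitly because strict convexity alone does not imply it.

A pair $P=(\Psi,f)$ satisfying Assumptions 1–3 is a ***model***. We also write $P$ for probabilities under it. We let $f_->0$ be a lower bound for $f$ on $\Lambda$, and $f_+$ an upper bound for $f$ over $Q_2$. The set of models whose production set and density agree with those of $P$ except over $Q$ is denoted by $\mathcal M(P)$.

A model is ***smooth*** if $g$ is $C^\infty$ near $Q_2$ and $f$ agrees on $\mathcal D\cap\{u\in Q_2\}$ with a $C^\infty$ function. An example is $\Psi=\{\|y\|\le(x_1\cdots x_p)^{0.8/p}\}$ with a normal distribution truncated to $\Psi$.

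A ***procedure*** is a sequence of intervals $I_n(u)$, $u\in Q$, whose endpoints are jointly measurable in $u$, the $n$ observations, and any auxiliary random numbers. It need not be based on DEA or on resampling. Its length is $|I_n(u)|$, and $|\cdot|$ also denotes the Lebesgue measure of a subset of $Q$. For a nominal level $1-\alpha\in(0,1)$, define

$$\mathrm{cov}_n(P,u)=P\big(g(u)\in I_n(u)\big),\qquad \mathcal E(P)=\Big\{u\in Q\ \Big|\ \liminf_{n\to\infty}\mathrm{cov}_n(P,u)<1-\alpha\Big\}.$$

We call $\mathcal E(P)$ the ***exceptional set***. Under the conditions of KSW, their two bootstraps have $\mathcal E(P)=\emptyset$ and length $O_p(n^{-2/(d+2)})$.

For $s\in[2,4]$ we write throughout

$$r=\frac{s}{s+d},\qquad \delta=d\Big(\frac32-\frac2s\Big).$$

Both increase with $s$, and

$$\frac{2}{d+2}\le r<1,\qquad \frac d2\le\delta\le d,\qquad 3d+4-2\delta=\frac4r. \tag{2.2}$$

The norm $\|\cdot\|_{C^s}$ is the largest supremum norm of the partial derivatives of order at most $\lfloor s\rfloor$. For non-integer $s$ the maximum also includes the $(s-\lfloor s\rfloor)$-Hölder constants of the derivatives of order $\lfloor s\rfloor$. Constants $C$ may depend on $d$, $s$ and the model at hand, but not on the sample size.

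## 3 A Lower Bound for Consistent Intervals

We shall push the frontier inward on many small, randomly chosen cells. A single dent is hard to detect because it displaces little probability. Many dents together would leave a visible shortage of observations near the frontier, so we raise the density slightly in the other cells. On average the two changes cancel, and the dents can then be detected only through cells that contain at least two observations. The number of dents that can be hidden in this way determines $\delta$.

We first check that small dents respect the economic assumptions.

**Lemma 1.** *For every model there is an $\epsilon_0>0$ with the following property. If $h\ge0$ is a $C^2$ function vanishing outside $Q$ and $\|h\|_{C^2}\le\epsilon_0$, then*
$$\Psi'=\Psi\setminus\{u\in Q,\ \rho<g(u)+h(u)\}$$
*satisfies Assumptions 1 and 2.*

**Proof.** The conditions on the curvature and the normal are strict inequalities on a compact set, and they involve only two derivatives of $g$. They therefore persist for small $\epsilon_0$, and the coordinates of the normal keep their signs.

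A segment that starts in $\Psi'$ and raises inputs or lowers outputs stays in $\Psi$. It could leave $\Psi'$ only through the new frontier over $Q$, but there its direction points strictly inward. This gives free disposability.

By raising inputs, any point of $\Psi'$ can be joined to the convex set $\Psi\cap\{\rho\ge R\}$, which lies in $\Psi'$ for large $R$. So $\Psi'$ is connected, and it is clearly closed. It is locally convex at the new frontier over $Q$ by positive curvature, and near its other points it coincides with $\Psi$. A closed, connected, locally convex subset of Euclidean space is convex (Tietze's theorem; see Valentine, 1964). ■

Given $n$ and $\kappa\in(0,1/9]$, put

$$w=1/\lceil n^{r/2}\rceil,\qquad \pi=\kappa\,w^{d-\delta}. \tag{3.1}$$

Divide $Q$ into $w^{-d}$ cubic cells $c$ of side $w$. Let the $\omega_c$ be independent Bernoulli variables with mean $\pi$, and let $B$ be the union of the cells with $\omega_c=1$. Let $U$ be independent of $\omega$ and uniform on $\{1+1/n,\,1+2/n,\dots,2\}$. Expectation over $(\omega,U)$ is written $\mathbb E$.

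**Lemma 2.** *Let $P$ be a smooth model under which*
$$|I_n(u)|=o_p(n^{-r})\quad\text{for almost every }u\in Q. \tag{3.2}$$
*Fix $\epsilon>0$ and $\kappa\in(0,1/9]$. For all sufficiently large $n$, one can assign to each outcome of $(\omega,U)$ a smooth model $P'=(\Psi',f')\in\mathcal M(P)$, with frontier $g'$, such that:*

*(a) $g'\ge g$ and $\|g'-g\|_{C^2}\le\epsilon$;*

*(b) $f'=f\,(1+\psi)\,1_{\Psi'}$, where $\psi$ is $C^\infty$, $|\psi|\le3\kappa$, and $\psi$ has compact support in $\{u\in Q,\ g'(u)<\rho<g(u)+\epsilon\}$;*

*(c) the function $\Gamma(u)=P'\big(I_n(u)\cap[g'(u),\,g'(u)+1/n]\ne\emptyset\big)$ satisfies*
$$\mathbb E\int_B\Gamma(u)\,du\le\epsilon\pi .$$

**Proof.** *The frontier.* Fix a $C^\infty$ function $\phi$ with $0<\phi\le1$ on $(0,1)^d$ and $\phi=0$ elsewhere, and let $\phi_c$ be its copy rescaled to the cell $c$. For a small constant $\eta>0$, set

$$t=\eta w^2,\qquad g'=g+tU\sum_c\omega_c\phi_c .$$

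Then $\|g'-g\|_{C^2}\le2\eta\|\phi\|_{C^2}$. For small $\eta$, (a) holds and Lemma 1 applies.

*The density.* Let $M=2f_+/(\kappa f_-)$, and take $n$ so large that $(M+3)t\le\min(a/2,\epsilon)$. Define

$$R_c=\{u\in c,\ 0\le\rho-g(u)<tU\phi_c(u)\},\qquad R_c'=\{u\in c,\ 2t\le\rho-g(u)\le(M+2)t\}.$$

The ratio $\beta_c=P(R_c)/P(R_c')$ is at most $\kappa$. The functions $D_c=\beta_c1_{R_c'}-1_{R_c}$ live on disjoint sets and satisfy $\int D_cf=0$. Moreover,

$$a_c:=\int D_c^2f\le\int|D_c|f\le\frac\lambda n,\qquad\text{where }\lambda:=4f_+\,n\,t\,w^d\le4f_+\eta. \tag{3.3}$$

The last inequality holds because $nw^{d+2}\le1$, by (2.2). We take $\eta$ so small that $\lambda\le1$.

Put $\xi_c=(\omega_c-\pi)/(1-\pi)$. Then $|\xi_c|\le1$, $\mathbb E\xi_c=0$ and $\mathbb E\xi_c^2\le2\pi$. The function

$$f^\circ=f\Big(1+\sum_c\xi_cD_c\Big)$$

is a probability density. It vanishes outside $\Psi'$, because $\xi_c=1$ on the selected cells. On $\Psi'$ it satisfies $|f^\circ-f|\le2\kappa f$. Up to a null set, it differs from $f$ on $\Psi'$ only within

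$$O=\{u\in\operatorname{int}Q,\ g'(u)<\rho<g(u)+(M+3)t\}.$$

Approximate $f^\circ/f-1$ in $L^1(O)$ by a function in $C_c^\infty(O)$ bounded by $2\kappa$. Then add a small multiple of a fixed non-negative, non-zero function in $C_c^\infty(O)$ to restore total mass one. This gives $\psi$ and $f'$ as in (b), with $\|f'-f^\circ\|_1\le n^{-2}$. In samples of size $n$, probabilities under $f'$ and $f^\circ$ differ by at most $1/n$.

*The mixture.* Fix $U$, and average the law of $n$ observations from $f^\circ$ over $\omega$. Let $\chi^2$ be the chi-square divergence of this mixture from $P^n$, and let $\xi'$ be an independent copy of $\xi$. Using $e^z\le1+z+z^2$ for $|z|\le1$,

$$1+\chi^2=\mathbb E\Big(1+\sum_ca_c\xi_c\xi_c'\Big)^n\le\prod_c\mathbb E\,e^{na_c\xi_c\xi_c'}\le\exp\big(4w^{-d}\lambda^2\pi^2\big).$$

The expression raised to the power $n$ is non-negative, being the inner product of two likelihood ratios. By (2.2) and (3.1),

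$$w^{-d}\lambda^2\pi^2=16f_+^2\eta^2\kappa^2\,n^2w^{3d+4-2\delta}\le16f_+^2\eta^2\kappa^2. \tag{3.4}$$

Hence the mixture is within $C\eta$ of $P^n$ in total variation. By (3.3), changing one $\omega_c$ changes the law of the sample by at most $\lambda$ in total variation. The mixture conditional on $U$ and on $\omega_c=1$ is therefore also within $C\eta$ of $P^n$.

*Coverage.* Let $u$ be interior to $c$. Given $\omega_c=1$, we have $g'(u)=g(u)+tU\phi_c(u)$. This takes $n$ equally likely values with spacing $t\phi_c(u)/n$. Replace the conditional mixture by $P^n$, which does not depend on $U$, and average over $U$. This yields

$$\mathbb E[\Gamma(u)\mid\omega_c=1]\le C\eta+\frac2n+E_P\min\Big\{1,\ \frac{|I_n(u)|+1/n}{t\,\phi_c(u)}\Big\}. \tag{3.5}$$

For any $\zeta>0$, the integral over $Q$ of the last term is at most

$$\big|\{v\in Q\mid\phi(v)\le\zeta\}\big|+\int_QE_P\min\Big\{1,\ \frac{|I_n(u)|+1/n}{t\zeta}\Big\}\,du .$$

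Since $t\sim\eta n^{-r}$ and $r<1$, the second term tends to zero by (3.2) and dominated convergence. The first tends to zero with $\zeta$. Thus $\mathbb E\int_B\Gamma\le\pi\,(C\eta+o(1))$, and (c) follows for small $\eta$. ■

Lemma 2 defeats a procedure at one sample size. To obtain a single model that defeats it infinitely often, we iterate. Fix a smooth model $P_0$ and $\gamma\in(0,1/3]$, and suppose that (3.2) holds under every smooth model in $\mathcal M(P_0)$.

At stage $j\ge1$, apply Lemma 2 to $P_{j-1}$ with

$$\kappa_j=\gamma/(3j),$$

some $\epsilon_j>0$, and a sufficiently large $n_j>n_{j-1}$. Retain one outcome of $(\omega,U)$, and call the resulting objects $P_j$, $g_j$, $f_j$, $\psi_j$, $B_j$ and $\Gamma_j$.

For $s=4$ we will need $\sum\kappa_j=\infty$. The limiting density is continuous nonetheless, because the $\psi_j$ can be kept in disjoint layers.

**Proposition 1.** *There are numbers $\tau_j>0$, $j\ge0$, each determined by the first $j$ stages, with the following property. If $\epsilon_j\le\tau_{j-1}/2$ for all $j\ge1$, then, whichever outcomes are retained, there is a model $P_\infty\in\mathcal M(P_0)$ such that*
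$$\|g_\infty-g_0\|_{C^2}\le\gamma,\qquad |f_\infty-f_0|\le\gamma f_0\ \text{ on }\Psi_\infty, \tag{3.6}$$
*and*
$$\mathrm{cov}_{n_j}(P_\infty,u)\le\Gamma_j(u)+1/j\qquad\text{for all }u\in Q\text{ and }j\ge1. \tag{3.7}$$

**Proof.** Let $a$, $f_+$ and $\epsilon_0$ refer to $P_0$, and set $\tau_0=\min(\gamma,\epsilon_0,a/2)$. After stage $j$, choose

$$\tau_j\le\min\{\tau_{j-1}/2,\ 1/n_j,\ 1/(jn_jf_+)\}$$

so small that $\psi_j=0$ on $\{\rho\le g_j(u)+\tau_j\}$. This is possible by Lemma 2(b).

We have $\sum_{i>j}\epsilon_i\le\tau_j$. Hence $g_j$ converges in $C^2$ to a limit $g_\infty$ with $g_\infty\ge g_j$ and $\|g_\infty-g_j\|_{C^2}\le\tau_j$. By Lemma 1 applied to $P_0$, the corresponding set $\Psi_\infty$ satisfies Assumptions 1 and 2.

For $i>j$, the support of $\psi_i$ lies in $\{\rho<g_{i-1}+\epsilon_i\}\subset\{\rho<g_j+\tau_j\}$. So at most one $\psi_i$ is non-zero at any point. Since $|\psi_i|\le\gamma/i$, the series $\sum\psi_i$ converges uniformly to a continuous function bounded by $\gamma$. Define

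$$f_\infty=f_0\Big(1+\sum_i\psi_i\Big)1_{\Psi_\infty}.$$

This differs from $f_j=f_0(1+\sum_{i\le j}\psi_i)1_{\Psi_j}$ only on $\{u\in Q,\ g_j\le\rho\le g_j+\tau_j\}$. Therefore $\|f_\infty-f_j\|_1\le2f_+\tau_j$, and $f_\infty$ is a probability density. It satisfies Assumption 3 with layer thickness $a/2$, and (3.6) holds.

The laws of $n_j$ observations under $P_\infty$ and $P_j$ are within $n_jf_+\tau_j\le1/j$ in total variation. Since $g_\infty(u)\in[g_j(u),\,g_j(u)+1/n_j]$, (3.7) follows. ■

It remains to choose the outcomes so that many points are affected at infinitely many stages.

**Theorem 1.** *Let $s\in[2,4]$ and $\gamma\in(0,1/3]$, and let $P_0$ be a smooth model. Suppose that under every smooth model in $\mathcal M(P_0)$, a procedure satisfies $|I_n(u)|=o_p(n^{-s/(s+d)})$ for almost every $u\in Q$. Then there is a model $P_\infty\in\mathcal M(P_0)$ satisfying (3.6) such that:*

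*(a) if $s<4$, there are sample sizes $n_j\to\infty$ and a compact set $K\subset Q$ with*
$$\dim_HK\ge d\Big(\frac32-\frac2s\Big)\qquad\text{and}\qquad\sup_{u\in K}\mathrm{cov}_{n_j}(P_\infty,u)\to0;$$

*(b) if $s=4$, then $\liminf_n\mathrm{cov}_n(P_\infty,u)=0$ for almost every $u\in Q$.*

The proof is in the appendix.

All models in the construction equal $P_0$ outside a thin layer over $Q$. Within that layer they have positive curvature and a positive continuous density. If $P_0$ meets the global conditions of KSW, so do they, and the theorem applies within the KSW model itself. The case $s=2$ then shows that the order of length of the KSW intervals cannot be reduced in all smooth models without losing consistency.

**Remark.** For $s=2$ the failure can also be placed at a prescribed interior point $u_0$ of $Q$, assuming only that $|I_n(u_0)|=o_p(n^{-2/(d+2)})$ under the same smooth models. In the proof of Lemma 2, use one cell $c$ centered at $u_0$ and take $f^\circ=f(1+D_c)$. By (3.3), the law of the sample is within $\lambda$ of $P^n$, so the argument for (3.5) gives $\mathbb E\Gamma(u_0)\le C\eta+o(1)$. Retain outcomes with $\Gamma_j(u_0)\le1/j$ and apply Proposition 1. This is a non-uniform version of the argument of Low (1997).

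## 4 Intervals That Attain the Bound

We start from any procedure $J_n$, such as either KSW bootstrap. It is replaced by a short interval around a pilot estimator whenever the pilot passes two tests on fresh data. Pre-testing of this kind is familiar from adaptive confidence bands (Hoffmann and Nickl, 2011).

A pilot that lies too far inside $\Psi$ is exposed by observations beyond it. A pilot that lies too far outside is harder to expose, since the small slabs next to it would usually be empty anyway. The second test therefore pools coincidences between two subsamples over all slabs.

Fix $s\in[2,4]$. For $n\ge6$, let $m$ be the largest power of two with $3m\le n$, and put

$$L=\log m,\quad h=\frac1{\lceil m^{1/(s+d)}\rceil},\quad w=\frac1{\lceil m^{r/2}L^{-2}\rceil},\quad t=L^2w^2,\quad H=m^{-1/(3d+3)} .$$

These definitions of $w$ and $t$ replace those of Section 3, and $t\sim m^{-r}L^6$. Let $k$ be the $(d+1)$-fold product of a bounded kernel on $[1,2]$ that has integral one and vanishing moments of orders $1,\dots,d$.

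**Algorithm A:**

[1] Split the first $3m$ observations into subsamples $\mathcal S^0,\mathcal S^1,\mathcal S^2$ of size $m$.

[2] Divide $Q_1$ into cubes of side $h$. Let $\widetilde g$ be the first polynomial with rational coefficients, in a fixed enumeration, with two properties. First, $\|\widetilde g\|_{C^s(Q_1)}\le L$. Second, in every cube the smallest residual $\rho_i-\widetilde g(u_i)$ from $\mathcal S^0$ exists and has absolute value at most $2L^2h^s$. If there is no such polynomial, put $\widetilde g=0$.

[3] Compute
$$\widetilde f(u,\rho)=\frac{L^d}{mH^{d+1}}\sum_{i\in\mathcal S^0}k\Big(\frac{L(u_i-u)}H,\ \frac{\rho_i-\rho}H\Big).$$

[4] Divide $Q_1$ into $N=(3/w)^d$ half-open cells $c$ of side $w$, and define
$$A_c=\{u\in c,\ t\le\rho-\widetilde g(u)\le2t\},\qquad \bar\lambda_c=m\int_{A_c}\max(\widetilde f,\,1/L).$$
Let $N_c^1$ and $N_c^2$ count the points of $\mathcal S^1$ and $\mathcal S^2$ in $A_c$. Put
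$$T=\sum_c(N_c^1-\bar\lambda_c)(N_c^2-\bar\lambda_c),\qquad\lambda=mtw^d,\qquad v=\sqrt N\,\lambda .$$

[5] Accept the pilot if $T\le Lv$ and no point of $\mathcal S^1$ has $u_i\in Q_1$ and $\rho_i<\widetilde g(u_i)-t$.

[6] If the pilot is accepted, let $I_n(u)$ be the shorter of $J_n(u)$ and $[\widetilde g(u)-3t,\ \widetilde g(u)+3t]$. Otherwise let $I_n(u)=J_n(u)$.

By construction, $I_n(u)$ is never longer than $J_n(u)$.

**Theorem 2.** *Let $s\in[2,4]$ and $\delta=d(3/2-2/s)$, and let $I_n$ be given by Algorithm A.*

*(a) For every model $P$ there is a set $\mathcal N(P)$ of $\delta$-dimensional Hausdorff measure zero such that, for all $u\in Q\setminus\mathcal N(P)$,*
$$P\big(g(u)\in I_n(u)\big)\ge P\big(g(u)\in J_n(u)\big)-o(1).$$

*(b) Suppose in addition that $g$ is $C^s$ near $Q_2$ and that $f$ agrees on $\Lambda$ with a $C^{d+1}$ function on $\mathbb R^{d+1}$. Then, with probability tending to one,*
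$$\sup_{u\in Q}|I_n(u)|\le C\,n^{-s/(s+d)}\log^6n .$$

The proof is in the appendix. Part (a) uses only Assumptions 1–3, and the additional smoothness in (b) is needed only for the length. For every $s$, including $s=4$, the set $\mathcal N(P)$ has Lebesgue measure zero.

## 5 The Optimal Exponent

For $\Delta\in[0,d]$, call an exponent $r'$ ***attainable*** if some procedure has both of the following properties:

* in every model, $\mathcal E(P)$ has Lebesgue measure zero and Hausdorff dimension at most $\Delta$;
* in every smooth model, $|I_n(u)|=O_p(n^{-r'})$ for all $u\in Q$.

**Theorem 3.** *The supremum of the attainable exponents is $r^*(\Delta)$, as given in (1.1).*

**Proof.** By (2.2), $r^*(\delta)=r$ for every $s\in[2,4]$.

Suppose that $r'>r^*(\Delta)$ is attainable. If $\Delta<d$, choose $s<4$ with $r^*(\Delta)<r<r'$. Then $\delta>\Delta$, and Theorem 1(a) gives a contradiction. If $\Delta=d$, then $r'>4/(d+4)$, and Theorem 1(b) gives an exceptional set of full measure, again a contradiction.

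Conversely, if $\Delta\ge d/2$, apply Theorem 2 with $\delta=\Delta$ and any $J_n$ whose exceptional sets are empty. Even $J_n=[0,\infty)$ will do. Every $r'<r^*(\Delta)$ is then attainable. If $\Delta<d/2$, use the interval $\widetilde g(u)\pm t$ with $s=2$ and no test. By Lemma A1 its coverage tends to one at every $u\in Q$ in every model. ■

Table 1 evaluates the trade-off, including the two dimensions used in the KSW simulations.

**Table 1: Length exponent $r$ and exceptional dimension $\delta$**

| $s$ | General $(r,\ \delta)$ | $p=q=1$ | $p=q=2$ |
|---|---|---|---|
| 2 | $2/(d+2),\ \ d/2$ | $2/3,\ \ 1/2$ | $2/5,\ \ 3/2$ |
| 3 | $3/(d+3),\ \ 5d/6$ | $3/4,\ \ 5/6$ | $1/2,\ \ 5/2$ |
| 4 | $4/(d+4),\ \ d$ | $4/5,\ \ 1$ | $4/7,\ \ 3$ |

In the first row, the exponent itself needs no exceptional set, and the dimension shown is the least cost of improving on it. In the last row, the exceptional set has full dimension but measure zero.

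## 6 Conclusions

The KSW intervals use only two derivatives of the frontier. Theorem 1 shows that this is forced by the guarantee they offer, although that guarantee involves no uniformity over models. Theorem 2 shows that giving up a null set of frontier points permits a polynomial gain in smooth models. By Theorem 3, the gain begins at exceptional dimension $d/2$ and ends at the exponent $4/(p+q+3)$.

The results have limits. The failure in Theorem 1 occurs along a subsequence of sample sizes, in a model that depends on the procedure. The two bounds differ by a power of $\log n$. Algorithm A establishes attainability and is not proposed for use at ordinary sample sizes. Finally, our construction uses densities that are merely continuous, as KSW allow. We have not determined the trade-off when every model is required to have a Hölder continuous density.

## A Appendix

**Lemma A1.** *Let $s\in[2,4]$, and let $P$ be a model in which $g$ is $C^s$ near $Q_2$. Then the pilot of Algorithm A satisfies $P(\sup_{Q_1}|\widetilde g-g|\le t)\to1$.*

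**Proof.** Put $t_0=L^2h^s$. Consider the event that every cube of side $h$ contains a point of $\mathcal S^0$ with $\rho_i-g(u_i)\le t_0$. Its complement has probability at most $(3/h)^d\exp(-f_-mt_0h^d)$. This tends to zero because $mh^{s+d}\to1$. We work on this event.

Mollify $g$, and then approximate the result in $C^5(Q_1)$ by a polynomial with rational coefficients. This gives a polynomial within $t_0$ of $g$ whose $C^s$ norm is bounded independently of $m$. For large $m$ it meets the requirements of step [2], so $\widetilde g$ meets them too.

Let $e=g-\widetilde g$ and fix a cube. At an observation with $\rho_i-g(u_i)\le t_0$ we have $e(u_i)\ge-3t_0$. At the observation with the smallest residual we have $e(u_i)\le2t_0$. By continuity, $|e|\le3t_0$ somewhere in the cube.

Now take a cubic block of $M^d$ cubes in $Q_1$. Let $\Pi$ be the Taylor polynomial of $e$ of degree $\lceil s\rceil-1\le3$ at the center of the block, and let $\|\Pi\|$ be its supremum norm there. Since $\|e\|_{C^s(Q_1)}\le2L$ for large $m$, we have $|e-\Pi|\le CL(Mh)^s$ on the block.

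Equivalence of norms on cubic polynomials gives $\|\nabla\Pi\|\le C_d\|\Pi\|/(Mh)$. Fix $M=M(d)$ so large that $\Pi$ oscillates by at most $\|\Pi\|/2$ on each cube. Considering the cube in which $|\Pi|$ is largest, we obtain

$$\|\Pi\|\le2\big(3t_0+CL(Mh)^s\big).$$

Such blocks cover $Q_1$. Hence $\sup_{Q_1}|e|\le CL^2m^{-r}\le t$ for large $m$. ■

**Proof of Theorem 1.** We run the iteration of Proposition 1. At each stage we choose first $\epsilon_j\le\tau_{j-1}/2$, then $n_j$, and then the outcome. Let

$$G_j=\{u\in B_j\mid\Gamma_j(u)\le1/j\}.$$

By (3.7),

$$\mathrm{cov}_{n_j}(P_\infty,u)\le2/j\qquad\text{for }u\in G_j. \tag{A.1}$$

Before the outcome at stage $j$ is chosen, $B_j$ and $G_j$ are random. Lemma 2(c) gives

$$\mathbb E\,|B_j\setminus G_j|\le j\,\epsilon_j\,\pi, \tag{A.2}$$

where $w$ and $\pi$ are given by (3.1) with $n=n_j$ and $\kappa=\kappa_j$.

*Part (a).* Here $0<\delta<d$. Define

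$$\Phi(z)=\frac{\|z\|^{-\delta}}{\log(e+1/\|z\|)},\quad\Phi(0)=\infty,\qquad W(\nu)=\iint\Phi(u-u')\,\nu(u)\nu(u')\,du\,du' .$$

Start from $K_0=Q$ and $\nu_0=1_Q$, for which $W(\nu_0)<\infty$. We construct compact sets $K_j\subset K_{j-1}\cap G_j$ and bounded functions $\nu_j\ge0$, vanishing outside $K_j$, such that

$$\int\nu_j\ge(1-4^{-j})\int\nu_{j-1},\qquad W(\nu_j)\le(1+4^{-j})\,W(\nu_{j-1}). \tag{A.3}$$

At stage $j$, write $\nu=\nu_{j-1}$, $\zeta=4^{-j}$ and $\nu'=\nu1_{B_j}/\pi$. We need three estimates.

First, (A.2) gives $\mathbb E\int_{B_j\setminus G_j}\nu'\le j\epsilon_j\|\nu\|_\infty$. By Markov's inequality we can fix $\epsilon_j$ so small that, for every sufficiently large $n_j$,

$$\int_{B_j\setminus G_j}\nu'\le\frac\zeta3\int\nu$$

with probability at least $1-\zeta/4$.

Second, $\int\nu'$ has mean $\int\nu$ and variance at most $\|\nu\|_\infty^2w^d/\pi=\|\nu\|_\infty^2w^\delta/\kappa_j$. Hence $\int\nu'\ge(1-\zeta/3)\int\nu$ with probability tending to one as $n_j\to\infty$.

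Third, $\mathbb E(\omega_c\omega_{c'})/\pi^2$ equals $1$ for $c\ne c'$ and $1/\pi$ for $c=c'$. Therefore

$$\mathbb E\,W(\nu')\le W(\nu)+\frac{\|\nu\|_\infty^2}{\pi}\int_{\|z\|\le\sqrt d\,w}\Phi(z)\,dz\le W(\nu)+\frac{C\|\nu\|_\infty^2}{\kappa_j\log(1/w)} .$$

By Markov's inequality, $W(\nu')\le(1+\zeta)W(\nu)$ with probability at least $\zeta/(1+\zeta)-o(1)$. This exceeds $\zeta/2$ for large $n_j$.

For large $n_j$ the three events thus have a common outcome, which we retain. It satisfies $\int_{K_{j-1}\cap G_j}\nu'\ge(1-2\zeta/3)\int\nu$. By inner regularity there is a compact set $K_j\subset K_{j-1}\cap G_j$ with $\int_{K_j}\nu'\ge(1-\zeta)\int\nu$. Then $\nu_j=\nu'1_{K_j}$ satisfies (A.3).

By (A.3), the energies $W(\nu_j)$ are bounded and the masses $\int\nu_j$ are bounded away from zero. The masses are also bounded above, because $\Phi$ has a positive lower bound on $Q-Q$. A subsequence of the measures $\nu_j\,du$ therefore converges weakly to a non-zero finite measure $\mu$, carried by $K=\bigcap_jK_j$.

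Since $\Phi$ is non-negative and lower semicontinuous, $\iint\Phi(u-u')\,d\mu\,d\mu<\infty$. It follows that $\iint\|u-u'\|^{-\sigma}d\mu\,d\mu<\infty$ for every $\sigma\in(0,\delta)$. A set that carries a non-zero finite measure of finite $\sigma$-energy has Hausdorff dimension at least $\sigma$ (Falconer, 2003, Theorem 4.13). Hence $\dim_HK\ge\delta$, and (A.1) completes part (a).

*Part (b).* Now $\delta=d$ and $\pi=\kappa_j$. For $i\le j$, let

$$F_{ij}=Q\setminus(G_i\cup\dots\cup G_{j-1}),\qquad F_{jj}=Q.$$

These sets are fixed before stage $j$. The variable $|F_{ij}\cap B_j|$ has mean $\kappa_j|F_{ij}|$ and variance at most $w^d$. Only finitely many $i$ are involved, and sets of measure zero impose no condition. By (A.2), we may therefore choose $\epsilon_j$ small, then $n_j$ large, and then an outcome such that

$$|F_{ij}\cap G_j|\ge\tfrac12\kappa_j|F_{ij}|\qquad\text{for all }i\le j .$$

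Then $|F_{i,j+1}|\le\prod_{l=i}^j(1-\kappa_l/2)$. This tends to zero as $j\to\infty$ because $\sum\kappa_l=\infty$. Almost every $u\in Q$ thus belongs to infinitely many $G_j$, and (A.1) gives the result. ■

**Proof of Theorem 2.** We use the notation of Section 4 and take $m$ large.

Condition on $\mathcal S^0$. Put $b_c=mP(A_c)-\bar\lambda_c$ and $\|b\|^2=\sum_cb_c^2$. The two vectors of counts are independent and multinomial. Their common covariance matrix $\Sigma$ is dominated by $\operatorname{diag}(mP(A_c))$, and hence by $f_+\lambda$ times the identity. Since $\lambda\le v$,

$$E(T\mid\mathcal S^0)=\|b\|^2,\qquad\operatorname{Var}(T\mid\mathcal S^0)=2b^T\Sigma b+\operatorname{tr}\Sigma^2\le Cv\,(\|b\|^2+v). \tag{A.4}$$

*Part (a).* Let $e=g-\widetilde g$. Call a cell *high* if $e>2t$ throughout it, and *low* if $e<-2t$ throughout it. Put $\ell=2L^3v/\lambda^2$.

In a high cell, $P(A_c)=0$ and $\bar\lambda_c\ge\lambda/L$. If there are at least $\ell$ high cells, then $\|b\|^2\ge2Lv$. By (A.4) and Chebyshev's inequality, the conditional probability that $T\le Lv$ is then at most $C/L$.

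In a low cell, the set $\{u\in c,\ g\le\rho\le g+t\}$ lies below $\widetilde g-t$ and has probability at least $f_-tw^d$. If there are at least $\ell$ low cells, the conditional probability of acceptance is at most $\exp(-f_-\ell\lambda)\le1/L$. Combining the two cases,

$$P(\text{acceptance, and at least }2\ell\text{ cells are high or low})\le C/L. \tag{A.5}$$

Next suppose that $u\in Q$ and $|e(u)|>3t$. There is an orthant with vertex $u$ on which $e(u)\,\nabla e(u)^T(u'-u)\ge0$. This orthant contains a diagonal neighbor of the cell of $u$. The second derivatives of $e$ are bounded by $2L$ on $Q_1$, so on that neighbor the Taylor remainder is at most $4d^2Lw^2<t$. The neighbor is therefore high or low.

If fewer than $2\ell$ cells are high or low, let $Z_m$ be the union of these cells and their neighbors. Otherwise let $Z_m=\emptyset$. The random set $Z_m$ has at most $2\cdot3^d\ell$ cells. By (A.5) and the preceding paragraph,

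$$P(\text{acceptance and }|e(u)|>3t)\le C/L+P(u\in Z_m)\qquad\text{for all }u\in Q. \tag{A.6}$$

Let $\mathcal N_m$ be the non-random union of the cells $c$ with $P(c\subset Z_m)>1/L$. Since $\sum_cP(c\subset Z_m)\le2\cdot3^d\ell$, it has at most $2\cdot3^dL\ell$ cells. By (2.2) and the definitions of $w$ and $t$,

$$L\,\ell\,w^\delta=C\,L^2m^{-1}w^{\delta-(3d+4)/2}=C\,L^2m^{-1}w^{-2/r}\le C\,L^{2-4/r}\le C\,L^{-2}.$$

This is summable as $m$ runs through the powers of two. Let $\mathcal N(P)$ be the set of points that lie in infinitely many $\mathcal N_m$. For every $m_0$ it is covered by the cells of the sets $\mathcal N_m$ with $m\ge m_0$. The sum of the $\delta$-th powers of their diameters tends to zero as $m_0\to\infty$. Hence $\mathcal N(P)$ has $\delta$-dimensional Hausdorff measure zero.

For $u\in Q\setminus\mathcal N(P)$, the right side of (A.6) is at most $C/L$ for all large $m$. Finally, $g(u)$ can lie in $J_n(u)$ but not in $I_n(u)$ only if the pilot is accepted and $|e(u)|>3t$. This proves (a).

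*Part (b).* Since $m>n/6$ and $t\le m^{-r}L^6$, it suffices to show that the pilot is accepted with probability tending to one. By Lemma A1 we may restrict attention to the event $\sup_{Q_1}|e|\le t$. On this event no observation over $Q_1$ lies below $\widetilde g-t$, and every $A_c$ is contained in the non-random layer

$$\Lambda_t=\{u\in Q_1,\ g(u)\le\rho\le g(u)+3t\}.$$

Consider the kernel window at a point of $\Lambda_t$. It is displaced by between $H$ and $2H$ in $\rho$, and by $O(H/L)$ in $u$. As $g$ is Lipschitz, the window lies in $\Lambda$ for large $m$. Taylor's formula and the moment conditions on $k$ give a bias of $O(H^{d+1})$, and the variance is $O(L^d/(mH^{d+1}))$. Thus

$$\sup_{\Lambda_t}E(\widetilde f-f)^2\le CL^dm^{-2/3}.$$

Once $1/L\le f_-$, truncating $\widetilde f$ from below at $1/L$ cannot increase its error on $\Lambda_t$. By the Cauchy–Schwarz inequality,

$$\|b\|^2\le m^2\,t\,w^d\int_{\Lambda_t}(\widetilde f-f)^2=O_p\big(v^2L^dm^{-2/3}\big).$$

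Now $v\le Cm^{1-r(d+4)/4}L^{d+6}$, and $r(d+4)/4>1/2$ by (2.2). So $v=o(m^{1/2})$ and $\|b\|^2=o_p(v)$. When $\|b\|^2\le v$, (A.4) gives $P(T>Lv\mid\mathcal S^0)\le C/L^2$. The pilot is therefore accepted with probability tending to one. ■
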